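# Multi-Objective Competitive RL Against Many Unobserved Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider approaching a convex target set in an unknown episodic Markov game with vector rewards. The game has horizon $H$, $S$ states, $A$ actions for the agent and $B$ joint actions for its opponents. The guarantee of Yu, Tian, Zhang and Sra (2021) requires observing the opponents' actions. It also grows as $\sqrt B$, which is exponential in the number of opponents.

We give an efficient model-free algorithm that never observes these actions. For rewards in the unit ball, its error after $K$ episodes is $\tilde O((H^6SA/K)^{1/4})$, independent of both $B$ and the reward dimension. We also prove a lower bound for large $B$, valid even with known rewards and observed actions. It matches in $S$, $A$ and $K$, and also in $H$ when $S\ge H$. Thus $1/4$ is the best exponent for a $B$-free guarantee that is polynomial in the other parameters. With a single objective, the exponent $1/2$ is attainable.

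## 1 Introduction

Must a player with several objectives learn how the environment reacts to every move of its opponents? Blackwell (1956) described such objectives by a target set that the average reward vector should approach. Yu et al. (2021) carried his theorem over to Markov games with unknown transitions. Rescale their rewards to have Euclidean norm at most one. Their main theorem then says that, for a $\delta$-approachable target $\mathbb W^\star$, the average return $\mathbf W^K$ satisfies

$$\operatorname{dist}(\mathbf W^K,\mathbb W^\star)\le\delta+\tilde O\Big(\sqrt{\min\{d,S\}H^4SAB/K}\Big),\tag{1.1}$$

where $d$ is the number of objectives.

Their algorithm estimates a transition law for each joint action. It cannot run when the opponents act privately. Moreover, $n$ opponents with two actions each give $B=2^n$, so (1.1) is vacuous for exponentially many episodes.

With one objective, both obstacles can be removed at rate $K^{-1/2}$ (Liu et al., 2026b). This leads to our question: *how fast can a target set be approached without paying for the opponents' actions?*

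**Table 1.** Error beyond $\delta$, up to logarithms, for rewards in the unit ball. The two block reductions are explained in Section 1.1.

| Method | Error | Observes opponents' actions | Efficient |
|---|---|---|---|
| Yu et al. (2021) | $(\min\{d,S\}H^4SAB/K)^{1/2}$ | yes | yes |
| Blocks + Tian et al. (2021) | $(H^8SA/K)^{1/5}$ | no | yes |
| Blocks + Liu et al. (2026b) | $(H^7S^2A/K)^{1/4}$ | no | no |
| **Theorem 1** | $(H^6SA/K)^{1/4}$ | no | yes |
| **Lower bound, large $B$ (Theorem 3)** | $(\min\{H,S\}H^5SA/K)^{1/4}$ | allowed | any |

**Summary of our contributions.**

- We remove $B$ and $\min\{d,S\}$ from (1.1), together with the need to observe the opponents (Theorem 1). The bound has no lower-order terms and adapts to $\delta$.
- We extend the guarantee to other norms, including $\ell_\infty$ (Theorem 2).
- We show that the slower decay in $K$ cannot be avoided (Theorem 3). The lower bound covers every $B\ge2$ and locates the transition between the two rates.

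### 1.1 Related Work

**Approachability.** Our dual update uses the reduction to online convex optimization of Abernethy et al. (2011) and Shimkin (2016), as do Yu et al. (2021). For unknown one-step games, Mannor et al. (2014) run a scalar learner in blocks and change direction between blocks, obtaining the rate $K^{-1/4}$. We borrow their block structure. Marinov et al. (2026) give efficient algorithms for the related opportunistic problem, also in one-step games.

**Multi-objective Markov games.** The closest work is Yu et al. (2021). Miryoosefi and Jin (2022) treat such games through reward-free exploration, again with observed actions and polynomial dependence on $B$.

**Unobserved opponents.** Keeping one value and one bandit learner per state is the idea of V-learning (Bai et al., 2020; Jin et al., 2021). For scalar rewards, Tian et al. (2021) used it to get regret $\tilde O(H^2(SA)^{1/3}K^{2/3})$ against the game value. Appel and Kosoy (2025) obtained $\sqrt K$ regret in robust MDPs, and Liu et al. (2026a) adapted to the opponent's non-stationarity. Liu et al. (2026b) obtained regret $\tilde O(H^{5/2}S\sqrt{AK})$, in our notation, with an inefficient algorithm.

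Restarting a scalar learner with a new direction every $L$ episodes gives error $\mathrm{Regret}(L)/L+O(H\sqrt{L/K})$. Optimizing $L$ yields the two baselines in Table 1. We improve on them by carrying value estimates from one direction to the next.

**Techniques.** The upper bound uses log-barrier bandit updates (Foster et al., 2016; Wei and Luo, 2018) and the cumulative-sum test of Page (1954). Lee et al. (2020) used the barrier to control importance weights with high probability. Lemma 6 is a pathwise form of the total-variance argument of Azar et al. (2017). The lower bound uses the folding maps of Telgarsky (2016), the indexing of wavelet trees (Grossi et al., 2003), and the change of measure of Auer et al. (2002).

## 2 Background and Problem Setup

### 2.1 Vector-valued Markov Games

**Model.** A game has finite state and action sets of sizes $S$, $A$, $B$, a horizon $H$ and an initial state $s_1$. Its transition kernels are $\mathbb P_h(\cdot\mid s,a,b)$, and its rewards $\mathbf r_h(s,a,b)\in\mathbb R^d$ satisfy $\|\mathbf r_h\|\le1$. Norms are Euclidean unless stated otherwise. The opponents are merged into one adversary.

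The target $\mathbb W^\star$ is a nonempty closed convex subset of the ball of radius $H$. Yu et al. take rewards in $[0,1]^d$, so in their units both (1.1) and Theorem 1 carry an extra factor $\sqrt d$.

**Interaction protocol.** At each step the players choose $a_h$ and $b_h$ independently given the past. The adversary may know the game, the algorithm and the entire past. The agent sees only the states, its own actions and its reward vectors. It knows $H,S,A,K$ and can maximize linear functions over $\mathbb W^\star$.

We write $\hat{\mathbf V}^k$ for the total reward of episode $k$, and $\mathbf W^K=\frac1K\sum_k\hat{\mathbf V}^k$.

### 2.2 Scalarization and Approachability

For $\theta\in\mathbb R^d$, let the agent minimize the total of $\theta\cdot\mathbf r_h$. The values of this scalar game are given by $V^\star_{H+1}=0$ and

$$V_h^\star(\theta,s)=\min_{\mu}\max_b\sum_a\mu(a)\big[\theta\cdot\mathbf r_h+\mathbb P_hV^\star_{h+1}(\theta,\cdot)\big](s,a,b),$$

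where $\mu$ ranges over distributions on the agent's actions. Backward induction gives

$$|V_h^\star(\theta,s)|\le H\|\theta\|,\qquad |V_h^\star(\theta,s)-V_h^\star(\theta',s)|\le H\|\theta-\theta'\|.\tag{2.1}$$

Let $f^*(\theta)=\max_{\mathbf x\in\mathbb W^\star}\theta\cdot\mathbf x$. Then

$$\operatorname{dist}(\mathbf x,\mathbb W^\star)=\max_{\|\theta\|\le1}\{\theta\cdot\mathbf x-f^*(\theta)\}.\tag{2.2}$$

**Assumption 1 ($\delta$-approachability).** For all $\|\theta\|\le1$, we have $V_1^\star(\theta,s_1)\le f^*(\theta)+\delta$.

The target is *approachable* when this holds with $\delta=0$. The agent does not know $\delta$.

## 3 Tracking the Value by Sequential Tests

For a failure probability $p\in(0,1)$, set

$$\iota=\log\frac{20HSAK}{p},\qquad \epsilon=\Big(\frac{H^2SA\iota^2}{K}\Big)^{1/4},\qquad L=\lceil\epsilon^2K\rceil,$$

$$\lambda=\frac{\epsilon}{32H},\qquad\eta=\frac{\lambda}{4\iota},\qquad\tau=\frac{2A\iota}{\eta}.$$

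We may assume $\epsilon\le1$. Otherwise any policy meets our guarantee, because the distance never exceeds $2H$.

Given a positive distribution $\mu$, an action $a$ and a loss $\ell$, the log-barrier update $\mu'=\mathrm{LB}(\mu,a,\ell)$ is defined by

$$\frac1{\mu'(i)}=\frac1{\mu(i)}+\eta\Big(\frac{\ell\,\mathbb 1\{i=a\}}{\mu(i)}-z\Big).\tag{3.1}$$

Here $z$ is the unique number that makes $\mu'$ a positive distribution.

**Algorithm 1.** Start with $\theta=0$, $V_{H+1}=0$ and $V_h(s)=-H$ for $h\le H$. Split the episodes into blocks of length $L$, the last possibly shorter. To *reset* $(h,s)$ means to make $\mu_h(\cdot\mid s)$ uniform and set $G_h(s)=0$. In each block:

1. Reset every $(h,s)$.
2. At each step $h$ of each episode, with $s=s_h$:
   - Play $a_h\sim\mu_h(\cdot\mid s)$ and observe $\mathbf r_h$ and $s_{h+1}$.
   - Set $D\leftarrow\theta\cdot\mathbf r_h+V_{h+1}(s_{h+1})-V_h(s)-2\epsilon$.
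   - Set $\mu_h(\cdot\mid s)\leftarrow\mathrm{LB}(\mu_h(\cdot\mid s),a_h,D-\lambda D^2)$.
   - Set $G_h(s)\leftarrow G_h(s)+D-2\lambda D^2$.
   - If $G_h(s)\ge\tau$, raise an *alarm* and set $V_h(s)\leftarrow\min\{V_h(s)+\epsilon,H\}$.
   - If $G_h(s)\notin[0,\tau)$, reset $(h,s)$.
3. Choose $\mathbf x\in\arg\max_{\mathbf x\in\mathbb W^\star}\theta\cdot\mathbf x$. Replace $\theta$ by the projection onto the unit ball of
$$\theta+\frac{\epsilon}{2HL}\sum_{k\in\text{block}}(\hat{\mathbf V}^k-\mathbf x).$$
4. Set $V_h(s)\leftarrow\max\{V_h(s)-\epsilon H,-H\}$ for all $h\le H$ and all $s$.

The table $V$ is meant to stay below $V^\star(\theta,\cdot)$. An alarm is evidence that no mixed action holds the adversary to the current entry, so the entry can safely rise. When $\theta$ moves, step 4 lowers the table just enough to keep it valid. The total decrease then limits the number of alarms.

The algorithm stores $O(HSA+d)$ numbers. Each step needs one inner product and the solution of one monotone scalar equation with $A$ terms.

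## 4 Guarantees Independent of the Opponents' Actions

**Theorem 1.** *Suppose $\mathbb W^\star$ is $\delta$-approachable. Against any adversary, with probability at least $1-p$, Algorithm 1 satisfies*

$$\operatorname{dist}(\mathbf W^K,\mathbb W^\star)\le\delta+O\Big(\big(H^6SA\iota^2/K\big)^{1/4}\Big).$$

Thus error $\xi$ is reached after $\tilde O(H^6SA/\xi^4)$ episodes. Compared with the episode count from (1.1), the factor $\min\{d,S\}B$ is replaced by $(H/\xi)^2$. At a fixed relative accuracy $\xi/H$, the saving is exponential in the number of opponents.

Yu et al. also ask about non-Euclidean distances. Only the dual update has to change.

**Theorem 2.** *Measure rewards, the target and distances in an arbitrary norm, and measure $\theta$ in the dual norm. Suppose the dual unit ball carries a continuous function $\psi$ that is $1$-strongly convex in the dual norm and takes values in $[0,\Omega]$, where $\Omega\ge1$. Then a variant of Algorithm 1 satisfies Theorem 1 with error $O((\Omega H^6SA\iota^2/K)^{1/4})$.*

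For $\ell_\infty$, the usual squared $\ell_q$ regularizer with $q=1+1/\log(3d)$ gives $\Omega=O(\log(3d))$. This controls every coordinate for rewards in $[0,1]^d$, at a logarithmic cost in $d$.

## 5 Lower Bound: The Optimal Rate

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $A\ge3$, $B,K\ge2$ and $\Lambda=\lceil\log_2(HSAK)\rceil$, and suppose $H,S\ge C\Lambda$. Consider any algorithm, even one that knows $\mathbf r$ and observes the adversary's actions. There is a game with $d\le1+\log_2\min\{B,K\}$ in which $\{0\}$ is approachable, and an adversary, such that*

$$\mathbb E\|\mathbf W^K\|\ge\Lambda^{-C}\min\Big\{1,\ \sqrt{\frac{H^3SAB}{K}},\ \Big(\frac{\min\{H,S\}H^5SA}{K}\Big)^{1/4}\Big\}.$$

The map $\mathbf r\mapsto(\mathbf r+\mathbf 1)/2$ places these games in the model of Yu et al. and halves distances. Within the theorem's parameter range, there are three consequences.

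- **Theorem 1 is sharp in all four parameters.** If $S\ge H$, $K\ge H^6SA$ and $B\ge\sqrt{K/(SA)}$, the minimax expected error is $\tilde\Theta((H^6SA/K)^{1/4})$. This holds whether or not the opponents' actions are observed.
- **Several objectives are harder than one.** Take $A=3$, $B=K$ and $H=S=\Theta(\log K)$. No guarantee of the form $\mathrm{poly}(H,S,A,d,\log B)\,K^{-\beta}$ is possible with $\beta>1/4$.
- **There are two regimes.** With observed actions and logarithmic $d$, one can run whichever of Algorithm 1 and the algorithm of Yu et al. has the smaller bound. For $K\ge SA$, the resulting rate $\min\{\sqrt{SAB/K},(SA/K)^{1/4}\}$ is optimal up to logarithms and powers of $H$.

The construction assigns a color to each direction $\theta$, so that every color occurs near every relevant direction. Each color has its own independent learning problem. By changing direction slightly, the adversary can keep presenting problems that the agent has not seen.

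## 6 Conclusion and Future Work

A simple model-free method approaches target sets in Markov games at a cost independent of the number of opponents. For large $B$ its rate is optimal in the sense of Section 5. For small $B$, (1.1) remains the better bound.

Some questions remain. When $S<H$, our bounds differ by $(H/S)^{1/4}$. The lower bound needs $H$ and $S$ to be at least logarithmic in $K$, so it does not determine the exponent when they are fixed. We also do not know whether an efficient algorithm attains (1.1) without observing the opponents.

## Appendix A Proofs for Section 4

A *run* of $(h,s)$ is a nonempty sequence of visits from one reset to the next, or to the end of play. Both $\theta$ and $V_h(s)$ are constant during a run. There are at most $HK$ runs.

Since $|V_h(s)|\le H$, we always have $|D|\le5H$ and $\lambda|D|\le1/6$. Hence the loss $\ell=D-\lambda D^2$ satisfies

$$\eta|\ell|\le\tfrac12,\qquad 2\eta\ell^2\le4\eta D^2\le\lambda D^2.\tag{A.1}$$

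**Lemma 4 (One barrier step).** *If $\eta|\ell|\le1/2$, the update (3.1) satisfies*

$$\sum_i\log\frac{\mu(i)}{\mu'(i)}\ge\eta(\ell-z)-2\eta^2\ell^2.$$

*Proof.* Put $x_i=\mu(i)/\mu'(i)-1=\eta(\ell\,\mathbb 1\{i=a\}-\mu(i)z)$. Then $x_i>-1$ and $\sum_ix_i=\eta(\ell-z)$. Also

$$\sum_i\frac{\mu(i)x_i}{1+x_i}=\sum_i(\mu(i)-\mu'(i))=0.$$

Multiplying the formula for $x_i$ by $x_i/(1+x_i)$ and summing therefore gives

$$\sum_i\frac{x_i^2}{1+x_i}=\frac{\eta\ell x_a}{1+x_a}.$$

Keeping only the term $i=a$ shows that $|x_a|\le\eta|\ell|\le1/2$. The right side is thus at most $2\eta^2\ell^2$. Now sum the inequality $\log(1+x_i)\ge x_i-x_i^2/(1+x_i)$. ∎

**Lemma 5 (Optimism).** *With probability at least $1-p$, every alarm raises its entry by exactly $\epsilon$, and $V_h(s)\le V_h^\star(\theta,s)$ for all $(h,s)$ at every step.*

*Proof.* Call a run *critical* if $V_h(s)+\epsilon>V_h^\star(\theta,s)$ at its first visit. Halt the process at the first alarm in a critical run.

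Until then, both conclusions hold. The inequality is true initially. An alarm in a noncritical run has $V_h(s)+\epsilon\le V_h^\star(\theta,s)\le H$. Step 3 moves $\theta$ by at most $\epsilon$, so step 4 restores the inequality by (2.1).

It remains to show that a critical run of the halted process ends in an alarm with probability at most $e^{-\iota}$, conditionally on the past at its first visit. A union bound then applies, because $HKe^{-\iota}\le p$.

*Step 1: a comparator.* Index the visits of the run by $t$, and write $\mu_t,a_t,D_t,\ell_t,z_t$ for the quantities at visit $t$. Let $G_t$ and $\mu_{t+1}$ be the updated quantities, before any reset.

Let $\mu^\star$ attain the minimum defining $V_h^\star(\theta,s)$. Put $\gamma=\epsilon/(10H)$ and $\tilde\mu(a)=(1-\gamma)\mu^\star(a)+\gamma/A$. Before the halt we have $V_{h+1}\le V_{h+1}^\star(\theta,\cdot)$. Since the players' actions are conditionally independent,

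$$\sum_a\mu^\star(a)\,\mathbb E[D_t\mid\text{past},a_t=a]\le V_h^\star(\theta,s)-V_h(s)-2\epsilon<-\epsilon.$$

With $\rho_t=\tilde\mu(a_t)/\mu_t(a_t)$, it follows that

$$\mathbb E[\rho_tD_t\mid\text{past}]\le-(1-\gamma)\epsilon+5H\gamma\le0.\tag{A.2}$$

*Step 2: a pathwise inequality.* Let $Y_t=\sum_i\tilde\mu(i)/\mu_t(i)$. Then $Y_1=A$ and $\rho_t\le Y_t$. By (3.1),

$$Y_{t+1}=A+\eta\sum_{j\le t}\rho_j\ell_j-\eta\sum_{j\le t}z_j.$$

Sum Lemma 4 over the visits and use (A.1). Since $\tilde\mu(i)\ge\gamma/A$, we get

$$\eta G_t-\eta\sum_{j\le t}z_j\le\sum_i\log\frac1{A\mu_{t+1}(i)}\le A\log\frac{Y_{t+1}}\gamma\le\frac{Y_{t+1}}2-A+A\iota.$$

The last step uses $\log x\le x-1$ at $x=Y_{t+1}/(2A)$. It also uses $\log(2A/\gamma)\le\iota$, which holds because $\epsilon\ge1/K$. Combining the two displays,

$$\tfrac12Y_{t+1}+\eta G_t\le A\iota+\eta\sum_{j\le t}\rho_j\ell_j.\tag{A.3}$$

*Step 3: concentration.* Let $I_t=\mathbb 1\{Y_t\le4A\iota\}$, which is determined before $a_t$ is drawn. Let $\beta=\lambda/(4A\iota)$. If $I_t=1$, then $\beta\rho_t\le\lambda$. Using $e^{x-x^2}\le1+x$ for $x\ge-1/2$,

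$$e^{\beta\rho_t\ell_t}\le e^{\beta\rho_tD_t-(\beta\rho_tD_t)^2}\le1+\beta\rho_tD_t.$$

By (A.2), $\exp(\beta\sum_{j\le t}I_j\rho_j\ell_j)$ is a nonnegative supermartingale, which we keep constant after the run ends or the process halts. By Ville's maximal inequality it stays below $e^\iota$ with probability at least $1-e^{-\iota}$. On that event,

$$\eta\sum_{j\le t}I_j\rho_j\ell_j<\eta\iota/\beta=A\iota\qquad\text{for all }t.$$

We have $I_1=1$. If $I_1=\dots=I_t=1$, then (A.3) gives $\frac12Y_{t+1}+\eta G_t<2A\iota$. In particular $G_t<\tau$. If the run continues, then $G_t\ge0$, so $I_{t+1}=1$. By induction no alarm occurs. ∎

Write $D_h^k$ for the residual at step $h$ of episode $k$, and $V^k$ for the table at the start of that episode. Layer $h$ changes only after the residual at step $h$ has been computed. Hence every $D_h^k$ is computed from $V^k$.

**Lemma 6 (Sum of residuals).** *On the event of Lemma 5, $\sum_{k,h}D_h^k\le O(\epsilon HK)$.*

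*Proof.* There are $J\le2/\epsilon^2$ blocks. Each entry stays in $[-H,H]$ and decreases by at most $J\epsilon H$ in total. It therefore has at most $2H/\epsilon+JH\le4H/\epsilon^2$ alarms. At most $J$ of its runs are cut off by the end of a block, and all its remaining runs end with $G<0$.

So at most $6H^2S/\epsilon^2$ runs end with $G\ge0$. Each of them ends with $G\le\tau+5H\le261HA\iota^2/\epsilon$. Their final statistics sum to at most

$$\Gamma:=1566H^3SA\iota^2/\epsilon^3=1566\,\epsilon HK.$$

Let $u_h^k=H-V_h^k(s_h^k)\in[0,2H]$. This weight is constant within each run. Grouping steps into runs gives

$$\sum_{k,h}\big(D_h^k-2\lambda(D_h^k)^2\big)\le\Gamma,\qquad\sum_{k,h}u_h^k\big(D_h^k-2\lambda(D_h^k)^2\big)\le2H\Gamma.\tag{A.4}$$

We next bound $Q=\sum_{k,h}(D_h^k)^2$. Fix an episode and put $x_h=u_h-u_{h+1}$, where $u_{H+1}=H$. Then $|x_h-D_h|\le3$ and $x_h^2=u_{h+1}^2-u_h^2+2u_hx_h$. Summing over $h$,

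$$\sum_hx_h^2\le13H^2+2\sum_hu_hD_h.$$

Since $D_h^2\le2x_h^2+18$, the second part of (A.4) gives

$$Q\le44H^2K+4\sum_{k,h}u_h^kD_h^k\le44H^2K+8H\Gamma+16H\lambda Q.$$

As $16H\lambda\le1/2$, we obtain $Q\le88H^2K+16H\Gamma$. The first part of (A.4) now yields

$$\sum_{k,h}D_h^k\le\Gamma+2\lambda Q\le2\Gamma+6\epsilon HK.\qquad∎$$

**Proof of Theorem 1.** Step 3 is projected supergradient ascent, started at $0$, on the concave block objectives $\sum_{k\in\text{block}}(\theta\cdot\hat{\mathbf V}^k-f^*(\theta))$. Its step size is $\kappa=\epsilon/(2HL)$. Its supergradients $\mathbf g_j$ satisfy $\sum_j\|\mathbf g_j\|^2\le4H^2LK$. The standard regret bound (Shalev-Shwartz, 2012) is

$$\frac1{2\kappa}+\frac\kappa2\sum_j\|\mathbf g_j\|^2\le\frac{HL}\epsilon+\epsilon HK\le3\epsilon HK,$$

where we used $\epsilon^2K\ge1$.

Let $\theta^k$ be the direction in episode $k$. By (2.2), Assumption 1 and Lemma 5,

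$$\begin{aligned}K\operatorname{dist}(\mathbf W^K,\mathbb W^\star)&\le\sum_k\big(\theta^k\cdot\hat{\mathbf V}^k-f^*(\theta^k)\big)+3\epsilon HK\\&\le K\delta+\sum_k\big(\theta^k\cdot\hat{\mathbf V}^k-V_1^k(s_1)\big)+3\epsilon HK\\&=K\delta+\sum_{k,h}D_h^k+5\epsilon HK.\end{aligned}$$

The equality follows by telescoping within each episode. Lemma 6 and the value of $\epsilon$ finish the proof. ∎

**Proof of Theorem 2.** Use $\epsilon=(\Omega H^2SA\iota^2/K)^{1/4}$ and $L=\lceil\epsilon^2K/\Omega\rceil$. Again we may assume $\epsilon\le1$, which implies $\epsilon^2K/\Omega\ge1$. In block $j$, let $\theta$ maximize $\kappa\,\theta\cdot\sum_{i<j}\mathbf g_i-\psi(\theta)$ over the dual unit ball.

This is follow-the-regularized-leader (Shalev-Shwartz, 2012, Section 2.5). Consecutive iterates differ by at most $\kappa\|\mathbf g_j\|\le\epsilon$ in the dual norm. Its regret is at most $\Omega/\kappa+\kappa\sum_j\|\mathbf g_j\|^2\le6\epsilon HK$.

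Equations (2.1) and (2.2) hold for any dual pair of norms, so Lemma 5 is unchanged. In Lemma 6 we now have $J\le2\Omega/\epsilon^2$, so $\Gamma$ becomes $1566\,\Omega H^3SA\iota^2/\epsilon^3=1566\,\epsilon HK$. The rest of the argument is identical. ∎

## Appendix B Proofs for Section 5

The parameters of this appendix are unrelated to those of Algorithm 1.

### B.1 The Hard Games

Take positive integers $m,n,T,R$, a power of two $N\ge8$, and $\alpha>0$. Put

$$J=2^m,\qquad L=\Big\lfloor\frac K{Jn}\Big\rfloor,\qquad g=\frac\alpha T,\qquad F=10m\alpha,\qquad\rho=\frac{2F\sqrt m}R.$$

We will choose them so that

$$n\le\min\{T,N/2\},\qquad T\le R,\qquad Jn\le\min\{B,K\},\tag{B.1}$$

$$F\le1,\qquad J\rho^2\le1,\qquad\alpha^2L\le TNAR^2/384.\tag{B.2}$$

Rewards lie in $\mathbb R^{m+1}$, with basis $\mathbf e_0,\dots,\mathbf e_m$. Unspecified rewards are zero. The adversary's actions are pairs $(c,j)$, with a *color* $c\in\{\pm1\}^m$ and an *index* $j\in[n]$. The agent has *ordinary* actions $1,\dots,A-1$ and one *challenge* action.

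The unknown parameter $\omega$ specifies, for each color $c$ and each $t\in[T]$, a permutation $\operatorname{rank}_{c,t}$ of the *arms* $[N]$ and a map $\operatorname{key}_{c,t}:[N]\to[A-1]$. Under the prior, all of these are independent and uniform.

There are three kinds of states:

- an absorbing null state;
- *side states* $(i,\sigma)$, with $0\le i\le m$ and $\sigma=\pm1$;
- *positions*, each carrying a *tag* $(i,\sigma)$ with $1\le i\le m$, except that $s_1$ has no tag.

**Main part.** It consists of $T$ rounds followed by an exit position. The initial state is the entry of round 1. Suppose that in round $t$ the agent plays an ordinary action $a$ and the adversary plays $(c,j)$.

1. At the *entry*, the reward is $-jg\,\mathbf e_0$. The next position is $([N],N-j+1)$.
2. A position $(I,k)$ consists of a dyadic interval $I\subseteq[N]$ and an integer $1\le k\le|I|$. Its *menu under $c$* is the set $X$ of the $k$ arms of $I$ with largest $\operatorname{rank}_{c,t}$. If $|I|\ge2$, let $I'$ be the left half of $I$ when $a=1$ and the right half otherwise. If that half misses $X$, use the other half instead. The next position is $(I',|X\cap I'|)$, whose menu under $c$ is $X\cap I'$.
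3. At $(\{x\},1)$ the agent *pulls* the pair $(x,a)$. Set
$$y=\begin{cases}g\min\{j+1,\operatorname{rank}_{c,t}(x)\}&\text{if }a=\operatorname{key}_{c,t}(x),\\ g(j+1)&\text{otherwise.}\end{cases}$$
For each $\sigma=\pm1$, play moves to the side state $(0,\sigma)$ with probability $\frac1{4T}+\frac{\sigma y}{2R}$. With the remaining probability $1-\frac1{2T}$ it moves to the next entry, or to the exit if $t=T$.

Because $0\le y\le2\alpha\le1/5$ and $T\le R$, each side probability is at least $1/(8T)$.

Every move to a position attaches the tag $(i,c_i)$, where $i$ is uniform in $[m]$. At the exit, ordinary actions lead to the null state.

A challenge at a position tagged $(i,\sigma)$ pays $(2\alpha-F)\mathbf e_0$ and leads to the side state $(i,\sigma)$. A challenge at $s_1$ pays $2\alpha\mathbf e_0$ and leads to the null state. Side states stay fixed until the main part ends.

**Folding part.** Let $q\ge1$ be the least integer with $2^qF\ge3R$, so that $2^qF<6R$. There are stages $l=1,\dots,q$. In stage $l$, a side state $(i,\sigma)$ with $i\ge1$ pays a total of $-\sigma2^{l-1}F\,\mathbf e_0$, spread evenly over $\lceil2^{l-1}F\rceil$ steps.

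At the last step of the stage its sign is chosen anew. If $\sigma=1$, the adversary chooses the sign as $c_1$. If $\sigma=-1$, the agent chooses $+1$ by action 1 and $-1$ by any other action. The states $(0,\sigma)$ wait throughout this part.

**Final part.** For $R$ steps, each side state $(i,\sigma)$ pays $\sigma\mathbf e_i$. Play then enters the null state.

All rewards have norm at most one, and the reward function does not depend on $\omega$. Each depth of the dyadic tree has $N$ pairs $(I,k)$. Reusing state labels across steps, we therefore need at most $2mN+2m+3\le3mN$ states. The number of steps is at most

$$T(\log_2N+2)+1+7R+q.\tag{B.3}$$

Unused states, duplicate actions and null steps pad the game to the prescribed sizes.

We scalarize with $\theta=(1,\varphi)$, where $\varphi\in\mathbb R^m$. A pull then contributes expected return exactly $y$ through the states $(0,\pm1)$. Define

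$$w_{q+1}(x)=Rx,\qquad w_l(x)=|w_{l+1}(x)|-2^{l-1}F,\qquad w=w_1.$$

Call $\varphi$ *aligned with* $c$ if $w(\varphi_i)=c_iF$ for all $i$.

### B.2 Properties of the Games

**Lemma 7 (Folding).** *From a side state $(i,\sigma)$ with $i\ge1$, before folding starts, each player can guarantee the scalar return $\sigma w(\varphi_i)$. Moreover, for every color $c$, every point of $[-3,3]^m$ is within distance $\rho$ of a point aligned with $c$.*

*Proof.* The value at the start of stage $l$ is $\sigma w_l(\varphi_i)$. This follows by backward induction: the adversary's choice of sign yields $|w_{l+1}(\varphi_i)|$, and the agent's yields $-|w_{l+1}(\varphi_i)|$.

For $l\ge2$, the map $z\mapsto|z|-2^{l-1}F$ sends adjacent multiples of $2F$ in $[-2^lF,2^lF]$ to adjacent multiples of $2F$ in $[-2^{l-1}F,2^{l-1}F]$. For $l=1$ it sends $-2F,0,2F$ to $F,-F,F$.

Hence $w$ alternates between $F$ and $-F$ on a grid of spacing $2F/R$ whose span contains $[-3,3]$. Round each coordinate to the neighboring grid point with the required sign. ∎

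**Lemma 8 (Approachability).** *For every $\omega$, the set $\{0\}$ is approachable.*

*Proof.* We show that $V_1^\star(\theta,s_1)\le0$ for all $\theta$. If $\theta_0\le0$, the agent challenges at $s_1$. Otherwise rescale to $\theta=(1,\varphi)$, and choose a color $c^*$ with $c_i^*w(\varphi_i)\ge0$ for all $i$.

Call a tag $(i,\sigma)$ *wrong* if $\sigma\ne c_i^*$. The agent challenges exactly at wrong tags. By Lemma 7, its remaining return is then at most $2\alpha-F$. At other positions it moves toward the arm of least rank in the menu under $c^*$, and pulls that arm with its key under $c^*$.

Set $U=0$ at entries and at the exit. At $(I,k)$, set $U=g\min\{n+1,r\}$, where $r$ is the least rank in its menu under $c^*$. Thus $0\le U\le2\alpha$. We show by backward induction that the expected remaining return is at most $U$ at every position without a wrong tag. This is clear at the exit.

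Suppose the adversary plays $(c^*,j)$. Then no wrong tag is created.

- At an entry, the bound is $-jg+jg=0$.
- At an internal position, the least rank is preserved.
- At a pull, the bound is $y\le U$.

Suppose instead that it plays a color other than $c^*$. The immediate reward or pull contributes at most $2\alpha$. With probability at least $1/(2m)$, the next state is a position with a wrong tag. Every other position has remaining return at most $2\alpha$. The total is at most

$$4\alpha+\frac{2\alpha-F}{2m}=\frac\alpha m-\alpha\le0\le U.\qquad∎$$

For $\varphi$ aligned with $c$, let $\nu(\varphi,c,j)$ be the following Markov policy. It plays $(c,j)$ throughout the main part, and plays optimally for $(1,\varphi)$ in the folding part. It does not depend on $\omega$.

Under this policy, the menu at any reached interval $I$ consists of the arms of $I$ with rank at least $j$. Call a pull in round $t$ a *hit* if it uses the arm of rank $j$ together with its key.

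**Lemma 9 (Return of one episode).** *For every $\omega$ and every behavior of the agent, an episode against $\nu(\varphi,c,j)$ satisfies*

$$\mathbb E[(1,\varphi)\cdot\hat{\mathbf V}]\ge\max\Big\{0,\ g\sum_{t=1}^T\big(\tfrac12-\Pr(\text{hit in round }t)\big)\Big\}.$$

*Proof.* Credit each pull with its mean $y$ in place of the return from $(0,\pm1)$. This preserves the expectation. A completed round then contributes $y-jg$, which is $0$ for a hit and $g$ otherwise.

A challenge contributes at least $2\alpha$, by Lemma 7 and alignment. After subtracting the entry reward of an unfinished round, it contributes at least $2\alpha-ng\ge Tg$.

The credited return is therefore nonnegative. It is also at least

$$g\sum_t\big(1-\mathbb 1\{\text{hit in round }t\}-\mathbb 1\{\text{a state }(0,\pm1)\text{ is reached}\}\big).$$

The last event has probability at most $T/(2T)=1/2$. ∎

**Lemma 10 (Each new index is hard).** *Draw $\omega$ from the prior, and let the adversary's strategy be independent of $\omega$. Suppose it has so far used only policies of the form $\nu(\cdot,\cdot,\cdot)$, and has used color $c$ only with indices below $j$. If it now plays $\nu(\varphi,c,j)$ for $L$ episodes, their total scalar return has conditional expectation at least $L\alpha/4$ given the history.*

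*Proof.* Fix a round $t$. Condition further on all ranks and keys for $(c',t')\ne(c,t)$. Condition also on the arms of ranks $1,\dots,j-1$ for $(c,t)$, and on their keys.

The likelihood of the history depends on $\omega$ only through these variables. Hence the pair $\xi$ formed by the arm of rank $j$ and its key is uniform over

$$M=(N-j+1)(A-1)\ge\max\{8,NA/3\}$$

possibilities. The conditioned variables determine all menus that can be reached in the next $L$ episodes. The law $P_\xi$ of these episodes thus depends on the rest of $\omega$ only through $\xi$.

Let $P_0$ be the law obtained by using $y=g(j+1)$ for every pull in round $t$. Let $N_\xi$ count the pulls of $\xi$ in that round, so that $\sum_\xi N_\xi\le L$. The laws $P_0$ and $P_\xi$ differ only at these pulls. Bounding relative entropy by $\chi^2$ at each such pull, the chain rule gives

$$\mathrm{KL}(P_0\|P_\xi)\le\mathbb E_0[N_\xi]\cdot2\Big(\frac g{2R}\Big)^2\cdot8T=\mathbb E_0[N_\xi]\,\frac{4\alpha^2}{TR^2}.$$

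By Pinsker's inequality, Jensen's inequality and (B.2),

$$\frac1M\sum_\xi\mathbb E_\xi[N_\xi]\le\frac LM+L\sqrt{\frac{2\alpha^2L}{MTR^2}}\le\frac L8+\frac L8.$$

So each round has at most $L/4$ expected hits. Lemma 9 gives an expected return of at least $gTL/4=L\alpha/4$. ∎

### B.3 Proof of Theorem 3

**The adversary.** Put $\Psi=JnL\alpha/4$, so that $\Psi\ge K\alpha/8$. Write the cumulative return so far as $(Z_0,\mathbf Z)\in\mathbb R\times\mathbb R^m$, and start with $\varphi=0$. The adversary goes through the $J$ colors in a fixed order. On reaching color $c$, it uses Lemma 7 as follows.

- If $\|\mathbf Z\|\le\Psi$, it starts a *phase*. It chooses $\varphi$ aligned with $c$ within distance $\rho$ of $\mathbf Z/\Psi$. It then plays $\nu(\varphi,c,j)$ for $L$ episodes for each $j=1,\dots,n$ in turn.
- If $\|\mathbf Z\|>\Psi$, it *freezes*. It chooses $\varphi$ aligned with $c$ within distance $\rho$ of $3\mathbf Z/\|\mathbf Z\|$, and visits no more colors.

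After freezing or completing all $J$ phases, it plays $\nu(\varphi,c,1)$ with its last $\varphi$ and $c$ in all remaining episodes.

**A potential.** Let $\Phi=Z_0+\varphi\cdot\mathbf Z-\frac\Psi2\|\varphi\|^2$ before freezing, and $\Phi=Z_0+\varphi\cdot\mathbf Z$ afterwards. Initially $\Phi=0$.

As a function of $\varphi$, the first expression is a constant minus $\frac\Psi2\|\varphi-\mathbf Z/\Psi\|^2$. Starting a phase thus lowers $\Phi$ by at most $\Psi\rho^2/2\le\Psi/(2J)$. By Lemma 10, the phase then raises $\Phi$ by at least $nL\alpha/4=\Psi/J$ in conditional expectation.

At a freeze, the old $\varphi$ has norm at most $1+\rho$, and the new one satisfies $\varphi\cdot\mathbf Z\ge(3-\rho)\|\mathbf Z\|$. Since $\rho\le1/\sqrt2$, the potential rises by at least $(2-2\rho)\Psi\ge\Psi/2$. The remaining episodes have nonnegative expected increments by Lemma 9.

On every path, either all $J$ phases occur or a freeze occurs. The final potential therefore satisfies

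$$\mathbb E\Phi\ge\mathbb E\Big[\frac{\Psi}{2J}\,\#\{\text{phases}\}+\frac\Psi2\,\mathbb 1\{\text{freeze}\}\Big]\ge\frac\Psi2.$$

We always have $\|(1,\varphi)\|\le4$, so the final potential is at most $4K\|\mathbf W^K\|$. Hence

$$\mathbb E\|\mathbf W^K\|\ge\alpha/64.\tag{B.4}$$

This holds on average over $\omega$, and so it holds for some fixed $\omega$.

**Choice of parameters.** Let $N$ be the largest power of two with $3\Lambda N\le S$, and let $B'=\min\{B,K\}$. Set

$$R=\Big\lfloor\frac H{14}\Big\rfloor,\quad T=\Big\lfloor\frac R{\log_2N+2}\Big\rfloor,\quad n=\min\Big\{T,\frac N2,\Big\lfloor\frac{B'}2\Big\rfloor\Big\},\quad J_*=\sqrt{\frac K{HSAn}}.$$

Let $J=2^m$ be the largest power of two not exceeding $\min\{B'/n,\max\{2,J_*\}\}$. For $C$ large, we have $N\ge8$, $T\ge1$ and $1\le m\le\log_2B'\le\Lambda$. Condition (B.1) holds, and so do the required bounds on the number of states and on $d$.

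Take the largest $\alpha$ satisfying (B.2). Write $\gtrsim$ for inequality up to constants and fixed powers of $\Lambda$. Since $L\le K/(Jn)$,

$$\alpha\gtrsim\min\Big\{1,\ \frac H{\sqrt J},\ \sqrt{\frac{H^3SAJn}K}\Big\}\gtrsim\min\Big\{1,\ \sqrt{\frac{H^3SAB'}K},\ \Big(\frac{H^5SAn}K\Big)^{1/4}\Big\}.$$

The second step uses $\frac12\min\{B'/n,J_*\}\le J\le\max\{2,J_*\}$.

Now $n\gtrsim\min\{H,S,B'\}$. The case $B'$ of this minimum adds nothing, because

$$(H^5SAB'/K)^{1/4}\ge\min\Big\{1,\sqrt{H^3SAB'/K}\Big\}.$$

We may also replace $B'$ by $B$ in the square root, since that term is at least one when $B'=K$. So $\alpha\gtrsim$ the minimum in Theorem 3.

Finally, $\alpha\gtrsim K^{-1/2}$ gives $q\le\log_2(6R/F)=O(\Lambda)$. The length (B.3) is at most $8R+1+q$, which is at most $H$ for $C$ large. Lemma 8 and (B.4) complete the proof. ∎
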